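\documentclass[conference,a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Privacy-Utility Management of Hypothesis Tests with Finite Storage and Finite Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A management unit has a battery of size $B$ and sees the energy demand $L$ slots ahead. It must degrade a privacy hypothesis test while preserving a utility hypothesis test. The minimum error exponent of the privacy test is determined up to constant factors for $B^2\le L\le e^{cB}$. If the demand distributions to be confused first differ in their $k$-th moment, the exponent is of order $B^{2-2^k}L^{-2-(k-3)2^{k-1}}$. For $k=1,2,3,4$ this reads $1$, $B^{-2}$, $B^{-6}L^{-2}$, and $B^{-14}L^{-10}$. The optimal order is reached with no loss in the utility test. The result also determines how much of the future a strong approximation of random walks must see: when the third moments are the first to differ, the Koml\'os--Major--Tusn\'ady accuracy $O(\log n)$ over $n$ steps needs a lookahead of order $\sqrt n/\log^3n$, and this suffices.
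\end{abstract}

\section{Introduction}
A battery can hide a household's demand from the recipient of its smart meter readings. The remaining leakage has mostly been measured by mutual information \cite{varodayan,tan,lkm}, for which the optimal causal policy with i.i.d.\ demand was found in \cite{lkm}. An operational alternative is the error exponent of an adversary's hypothesis test, studied in \cite{log} under an average distortion constraint. Li and Oechtering \cite{lo} added a utility hypothesis that must remain testable from the same readings. They expressed the optimal privacy exponent as an infimum of Chernoff information rates over block lengths, and noted that it is hard to evaluate because long blocks are needed. Their unit sees a whole block in advance and is constrained only through a time average. This leaves open how much storage and how much knowledge of the future a given level of privacy requires. Finite storage is the difficult case throughout this literature, because it gives the system memory \cite{survey}.

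With a finite battery, the cumulative readings must stay close to the cumulative demand. The problem is therefore related to strong approximation. Koml\'os, Major, and Tusn\'ady (KMT) \cite{kmt} showed that two random walks with bounded steps of equal mean and variance can be coupled within $O(\log n)$ for $n$ steps, which is the best possible order \cite{bartfai}. Their construction starts from the endpoint of the walk, so it uses the entire future. Couplings that use none of the future are the subject of causal transport \cite{backhoff}.

In this paper we determine the trade-off between storage and lookahead. We first bound the exponent from below for all policies, by following the conditional moments of the demand that the unit has seen but not yet supplied. We then construct a policy that meets this bound, and apply both results to the two tests of \cite{lo}. The construction borrows three ideas. It keeps the adversary's posterior in a prescribed form, as the structured policies of \cite{lkm} do. It uses conditional quantile couplings as in \cite{kmt}, together with the KMT theorem for bridges of Dimitrov and Wu \cite{dw}. Finally, it learns the hypothesis in an initial phase, as in \cite{log}.

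\section{Problem Statement}
The utility hypothesis $U$ and the privacy hypothesis $P$ are binary, and their joint prior has smallest value $p_{\min}>0$. Given $(U,P)=(u,p)$, the demands $X_1,X_2,\dots$ are i.i.d.\ with pmf $p_{X|u,p}$. The four pmfs are distinct and have full support on $\mathcal X=\{0,\dots,d\}$.

Let $B\ge1$ and $L\ge0$ be integers. A \emph{$(B,L)$-policy} over $n$ slots produces readings $Y_t=\phi_t(X^{t+L},\Xi)\in\mathcal X$, where the private randomness $\Xi$ is independent of the demands and the hypotheses. For every input it must satisfy
\begin{equation}
|S_t|\le B\quad(1\le t\le n),\qquad S_t=\sum_{i=1}^t(Y_i-X_i).
\label{battery}
\end{equation}
Thus a lossless battery of capacity $2B$ starts half full, and no energy is wasted. Constraint \eqref{battery} takes the place of the time-average constraint of \cite{lo}, with no alternative energy supply.

Let $\alpha_U$ and $\alpha_P$ be the minimal Bayesian error probabilities of the tests on $U$ and $P$ based on $Y^n$, when the policy is known. By \cite[Theorem 1]{lo}, the utility test based on $X^n$ has exponent
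\[
\lambda^*=\min_{\bar p,\tilde p}\mathsf C(p_{X|1,\bar p}\|p_{X|0,\tilde p})>0,
\]
where $\mathsf C$ is the Chernoff information. For $0<\lambda<\lambda^*$, let $\alpha_P^*(n)$ be the supremum of $\alpha_P$ over the $(B,L)$-policies with $\alpha_U\le e^{-n\lambda}$. We study
\[
E(B,L,\lambda)=\liminf_{n\to\infty}\frac1n\log\frac1{\alpha_P^*(n)}.
\]

\begin{definition}
The \emph{order} of two distinct pmfs on $\mathcal X$ is the least $k\ge1$ for which their $k$-th moments differ. It is at most $d$. We write
\[
\Lambda_k=\Lambda_k(B,L)=B^{2-2^k}\,(B^2+L)^{-2-(k-3)2^{k-1}}.
\]
\end{definition}
Note that $\Lambda_1=1$, $\Lambda_2=B^{-2}$, and $\Lambda_k$ is non-increasing in $k$.

Logarithms are natural. The positive constants $c,C$ may change from line to line. They depend on the pmfs and the prior, but never on $n$, $B$, $L$, or the policy. We write $x\asymp y$ for $cy\le x\le Cy$. The \emph{overlap} $\ov(\mu,\mu')=\sum\min\{\mu,\mu'\}$ of two pmfs is one minus their total variation distance. We use the standard inequalities \cite[Section 2.4]{tsybakov}
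\begin{equation}
\tfrac12e^{-D(\mu\|\mu')}\le\ov(\mu,\mu')\le\sum\sqrt{\mu\mu'}\le\sqrt{1-(1-\ov(\mu,\mu'))^2}
\label{overlap}
\end{equation}
and $\sum(\sqrt\mu-\sqrt{\mu'})^2\le D(\mu\|\mu')$. By the Cauchy--Schwarz inequality, every function $g$ satisfies
\begin{equation}
(\E_\mu g-\E_{\mu'}g)^2\le2(\E_\mu g^2+\E_{\mu'}g^2)\sum(\sqrt\mu-\sqrt{\mu'})^2.
\label{hellinger}
\end{equation}

\section{Error Exponent of a Test between Two Managed Sources}
In this section, $Q_0$ and $Q_1$ are pmfs of order $k$ with full support on $\mathcal X$. We write $\nu_p$ for the law of $Y^n$ when the demands are i.i.d.\ $Q_p$. All proofs are in the appendix.

\subsection{Lower Bound on the Error Exponent}
The lower bounds hold even if the unit knows $p$ and uses a different policy for each source.

\begin{theorem}\label{converse}
Let $k\ge3$. For all $n$, $B$, $L$ and every pair of $(B,L)$-policies,
\[
\sum_{y^n}\sqrt{\nu_0(y^n)\nu_1(y^n)}\le2e^{-cn\Lambda_k}.
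\]
In particular, $\mathsf C(\nu_0\|\nu_1)\ge cn\Lambda_k-\log2$.
\end{theorem}

The next bounds are elementary and use only \eqref{battery}. The second is a form of the classical obstruction to strong approximation \cite{bartfai}.

\begin{proposition}\label{elementary}
For every $B$, every $L$, and every sequence of pairs of $(B,L)$-policies, $\liminf_n\frac1n\log\frac1{\ov(\nu_0,\nu_1)}$ is at least $c\Lambda_k$ if $k\le2$. For every $k$ it is at least $e^{-CB}$.
\end{proposition}

\subsection{Upper Bound on the Error Exponent}
The lower bounds are met by leaving source $Q_0$ unchanged and disguising source $Q_1$.

\begin{theorem}\label{achieve}
There are constants $B_0,c_0>0$ with the following property. Let $B\ge B_0$, and suppose that $k\le2$ or $B^2\le L\le e^{c_0B}$. Then one $(B,L)$-policy satisfies, for all $n$,
\begin{equation}
D(\nu_1\|Q_0^n)\le Cn\Lambda_k+C/B.
\label{klbound}
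\end{equation}
If $k\ge3$ and $L<B^2$, the same holds with $(\log B)^C\Lambda_k$ in place of $\Lambda_k$.
\end{theorem}

The form of $\Lambda_k$ can be understood as follows. Measure time in units of $L$ and energy in units of $\sqrt L$. The battery then has size $b=B/\sqrt L$, and the sources differ by about $\epsilon=L^{1-k/2}$ per unit of time in the $k$-th cumulant. The unit can cancel this difference by letting the $(k-1)$-th moment of the adversary's posterior fluctuate by $\epsilon$ per step. The battery confines that moment to a range $b$, which requires a restoring drift $\epsilon^2/b$. The drift in turn makes the next lower moment fluctuate. Each level squares the relative size $\epsilon/b$, and the last drift, $b(\epsilon/b)^{2^{k-1}}$, is visible in the readings. Its square, divided by $L$, is of order $\Lambda_k$.

\section{Optimal Management of Hypothesis Tests}
Let $k_u$ be the order of the pair $(p_{X|u,0},p_{X|u,1})$, and let $k=\max\{k_0,k_1\}$. In this section the constants may also depend on $\lambda$.

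\begin{theorem}\label{main}
Let $0<\lambda<\lambda^*$. There is $c_1>0$ such that the following holds for all large $B$.
\begin{enumerate}
\item If $k\le2$, or if $B^2\le L\le e^{c_1B}$, then
\[
c\,\Lambda_k(B,L)\le E(B,L,\lambda)\le C\,\Lambda_k(B,L).
\]
\item If $k\ge3$ and $L<B^2$, then $c\Lambda_k\le E(B,L,\lambda)\le(\log B)^C\Lambda_k$.
\item If $k\ge3$ and $L>e^{c_1B}$, then $e^{-CB}\le E(B,L,\lambda)\le e^{-cB}$.
\end{enumerate}
The upper bounds are attained by policies whose utility test is at least as reliable as the optimal test based on $X^n$.
\end{theorem}

\begin{IEEEproof}
Let $\nu_{u,p}$ be the law of $Y^n$ under $(u,p)$. Every policy satisfies
\[
\alpha_P\le\sum_{\bar u,\tilde u}\ov(\nu_{\bar u,1},\nu_{\tilde u,0}).
\]
A term with $\bar u\ne\tilde u$ is at most $\alpha_U/p_{\min}\le e^{-n\lambda}/p_{\min}$. The other two terms are bounded by Theorem~\ref{converse} and Proposition~\ref{elementary}. Since $1\ge\Lambda_{k_u}\ge\Lambda_k$, all lower bounds follow.

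For the upper bound with $k=1$, take $Y^n=X^n$. Let $k\ge2$ and $c_1=c_0/3$. Case 3 follows from Case 1 by using only the lookahead $\lfloor e^{c_1B}\rfloor$. In Cases 1 and 2 we use three phases.
\begin{itemize}
\item In the first $\lfloor B/(4d)\rfloor$ slots, output $0$. Compute the maximum likelihood estimate $(\hat u,\hat p)$ from the demands in these slots. It is wrong with probability at most $Ce^{-cB}\le1/2$.
\item Up to slot $n-1$, output $Y_t=X_t$ if $\hat p=0$. If $\hat p=1$, apply to the remaining demands the policy of Theorem~\ref{achieve} with storage $\lfloor B/2\rfloor$ and $Q_p=p_{X|\hat u,p}$.
\item In slot $n$, output the optimal decision on $U$ based on $X^n$.
\end{itemize}
Then $|S_t|\le B/4+B/2+d\le B$. The last reading gives the claim about the utility test, so $\alpha_U\le e^{-n\lambda}$ for large $n$.

Fix $u$ with $k_u=k$, and let $D_n$ be the divergence bound of Theorem~\ref{achieve} for the second phase. Given $(u,p)$, the estimate is independent of the later demands. By \eqref{overlap}, the laws of $Y^{n-1}$ under $(u,0)$ and $(u,1)$ therefore have overlap at least $e^{-D_n}/4$. Under both, $Y_n=u$ except with probability at most $e^{-n\lambda^*+o(n)}$. Hence
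\[
\alpha_P\ge p_{\min}\ov(\nu_{u,0},\nu_{u,1})\ge p_{\min}\left(\tfrac14e^{-D_n}-e^{-n\lambda^*+o(n)}\right).
\]
For large $B$ we have $\lim_nD_n/n<\lambda^*$, so the first term dominates and $E\le\lim_nD_n/n$.
\end{IEEEproof}

\begin{remark}
The protection does not rest on a rare event. In Case 1 with $k\ge2$, Pinsker's inequality shows that the above policy keeps $\nu_{u,0}$ and $\nu_{u,1}$ within total variation distance $C(n\Lambda_{k_u}+1/B)^{1/2}$ for all $n\ge B$. For $k_u=2$ this gives a private horizon of order $B^2$, analogous to the square-root law for covert packet buffering \cite{soltani}.
\end{remark}

\begin{remark}\label{kmtremark}
Take two sources of order $k\ge3$, and let $B=\lceil K\log n\rceil$ with a fixed $K\ge1/c_0$. This is the KMT accuracy. By Theorems~\ref{converse} and~\ref{achieve}, the least lookahead that brings $\nu_1$ within total variation distance $0.01$ of $Q_0^n$ is of order
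\[
\left(n/\log^{2^k-2}n\right)^{1/(2+(k-3)2^{k-1})}.
\]
For $k=3$ this is $\sqrt n/\log^3n$. For $k=4$ it is $(n/\log^{14}n)^{1/10}$.
\end{remark}

\begin{remark}\label{blockremark}
Block-wise i.i.d.\ policies approach the optimum in \cite{lo}, but they are far from optimal here. Suppose that one policy of block length $L$ is repeated independently and \eqref{battery} holds for all $n$. The changes of the battery level over blocks are i.i.d.\ with bounded partial sums, so they vanish. The adversary thus sees the block sums of the demand. For $k\ge3$, apply \eqref{hellinger} to the $k$-th power of the standardized block sum. It shows that two sources of order $k$ are distinguished with exponent at least $cL^{1-k}$, whatever the battery size.
\end{remark}

\section{Numerical Example}
Let $d=3$ and
\[
\begin{aligned}
p_{X|0,0}&=\tfrac1{16}(5,1,7,3),&p_{X|0,1}&=\tfrac1{16}(3,7,1,5),\\
p_{X|1,0}&=\tfrac1{16}(3,1,7,5),&p_{X|1,1}&=\tfrac1{16}(1,7,1,7).
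\end{aligned}
\]
In each row the two pmfs are at total variation distance $1/2$. Their first two moments agree and their third moments differ by $3/4$, so $k=3$. Theorem~\ref{main} gives an exponent of order $B^{-10}$ for $L=B^2$ and of order $B^{-14}$ for $L=B^4$. Block-wise i.i.d.\ policies of these lengths cannot go below the orders $B^{-4}$ and $B^{-8}$. The table lists the orders for $B^2\le L\le e^{c_1B}$.
\[
\begin{array}{l|ccccc}
k&1&2&3&4&5\\\hline
\text{optimal exponent}&1&B^{-2}&B^{-6}L^{-2}&B^{-14}L^{-10}&B^{-30}L^{-34}\\
\text{lower bound of Remark~\ref{blockremark}}&&&L^{-2}&L^{-3}&L^{-4}
\end{array}
\]

\section{Conclusion}
We determined how the optimal privacy exponent depends on storage and lookahead. Lookahead does not change its order when the means or the variances differ. Otherwise it lowers the exponent polynomially from $L=B^2$ until the floor $e^{-\Theta(B)}$ is reached. The utility test need not suffer. We did not determine the leading constants, and for $L<B^2$ our bounds differ by a power of $\log B$.

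\appendix
\subsection{Proof of Theorem \ref{converse}}
Let $m$ be the common mean. Put $\ell=B^2+L$ and
\begin{equation}
b=B/\sqrt\ell,\qquad\epsilon=\ell^{1-k/2},\qquad\Omega=b/\epsilon=B\ell^{(k-3)/2}.
\label{scales}
\end{equation}
Then $b\le1\le\Omega$ and $\ell\Lambda_k=b^2\Omega^{-2^k}$.

\begin{lemma}\label{segment}
There is a constant $K\ge1$ such that, for $N=\lceil K\Omega^{2^k}/b^2\rceil$, every pair of $(2B,\ell)$-policies over $(N+1)\ell$ slots has $\ov(\nu_0,\nu_1)\le1/2$.
\end{lemma}

\begin{IEEEproof}
Suppose that the overlap exceeds $1/2$.

\emph{Step 1: a common law for the readings.}
Let $\PP_p$ be the joint law of demands and readings under source $p$. Define
\[
\mu=\frac{\min\{\nu_0,\nu_1\}}{\ov(\nu_0,\nu_1)},\qquad\frac{d\tilde\PP_p}{d\PP_p}=\frac{\mu(Y)}{\nu_p(Y)}\le2.
\]
The readings have law $\mu$ under both $\tilde\PP_0$ and $\tilde\PP_1$. We write $\E$ for expectation under $\mu$, $\tilde\E_p$ for expectation under $\tilde\PP_p$, and $\avg$ for the average over $1\le i\le N$.

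Cut time into blocks of length $\ell$. Let $\xi_i$ and $\eta_i$ be the sums of $(X_t-m)/\sqrt\ell$ and $(Y_t-m)/\sqrt\ell$ over block $i$. For $0\le i\le N$, put
\[
W_i=\sum_{l\le i+1}\xi_l-\sum_{l\le i}\eta_l,\qquad\cF_i=\sigma(Y^{i\ell}),\qquad\cH_i=\sigma(X^{(i+1)\ell},Y^{i\ell}).
\]
The definition and the battery constraint give
\begin{equation}
W_i+\eta_i=W_{i-1}+\xi_{i+1},\qquad|W_i-\xi_{i+1}|\le2b,\qquad|W_i-\eta_{i+1}|\le2b.
\label{wrel}
\end{equation}
Under $\PP_p$, the variable $\xi_{i+1}$ is independent of $\cH_{i-1}$, because the lookahead is $\ell$. Let $D_{p,i}$ be the divergence of its conditional law given $\cH_{i-1}$ under $\tilde\PP_p$ from its law under $\PP_p$. The chain rule gives
\begin{equation}
\avg\tilde\E_pD_{p,i}\le(\log2)/N.
\label{chain}
\end{equation}

Call a sequence of random variables \emph{tame} if each absolute moment is bounded uniformly in $i$, $N$, $B$, $L$, and the policies. Sums, products, and conditional expectations of tame sequences are tame. Since $\tilde\PP_p\le2\PP_p$, the sequence $\xi_i$ is tame under $\tilde\PP_p$. By \eqref{wrel}, so are $W_i$ and $\eta_i$. Call a sequence $e_i$ of functions of the readings \emph{negligible} if $\avg\E|T_ie_i|\le C_T/\sqrt N$ for every tame sequence $T_i$ of such functions, where $C_T$ depends only on the moment bounds of $T_i$. A tame multiple of a negligible sequence is negligible.

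\emph{Step 2: an identity for conditional moments.}
We work with formal power series in $\theta$ modulo $\theta^{k+1}$, and write $[A]_j$ for the coefficient of $\theta^j$ in $A$. The two notions above apply coefficientwise. A tame series with constant term $1$ has a tame reciprocal. Define
\[
F_{p,i}=\tilde\E_p[e^{\theta W_i}\mid\cF_i],\qquad G_{p,i}=\E[e^{\theta\eta_i}F_{p,i}\mid\cF_{i-1}],\qquad M_p=\E_{\PP_p}e^{\theta\xi_1}.
\]
These are tame and have constant term $1$. By \eqref{wrel}, $G_{p,i}=M_pF_{p,i-1}+e_{p,i}$, where
\[
e_{p,i}=\tilde\E_p\Big[e^{\theta W_{i-1}}\big(\tilde\E_p[e^{\theta\xi_{i+1}}\mid\cH_{i-1}]-M_p\big)\,\Big|\,\cF_{i-1}\Big].
\]
By \eqref{hellinger}, each coefficient inside the outer expectation is bounded by a tame multiple of $\sqrt{D_{p,i}}$. So $e_{p,i}$ is negligible, by \eqref{chain} and the Cauchy--Schwarz inequality.

The first $k-1$ cumulants of the sources agree. Hence $M_1/M_0=1+\kappa\epsilon\theta^k$, where $k!\,\kappa\ne0$ is the difference of their $k$-th moments. Put
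\[
R_i=F_{1,i}/F_{0,i},\qquad Z_i=R_i-R_{i-1},\qquad H_i=e^{\theta\eta_i}F_{0,i}/G_{0,i}.
\]
Then $H_i$ is tame and $\E[H_i\mid\cF_{i-1}]=1$. Moreover,
\[
\E[R_iH_i\mid\cF_{i-1}]=G_{1,i}/G_{0,i}=R_{i-1}+\kappa\epsilon\theta^k+e_i
\]
with $e_i$ negligible. Substituting $R_i=R_{i-1}+Z_i$ gives
\begin{equation}
\E[Z_i\mid\cF_{i-1}]=\kappa\epsilon\theta^k-\E[Z_i(H_i-1)\mid\cF_{i-1}]+e_i.
\label{identity}
\end{equation}
Both $Z_i$ and $H_i-1$ have constant term $0$. The coefficient of $\theta^j$ in their product therefore involves $[Z_i]_l$ only for $1\le l<j$.

By the last bound in \eqref{wrel}, each $F_{p,i}$ differs from $\E[e^{\theta\eta_{i+1}}\mid\cF_i]$ by $b$ times a tame series. This conditional expectation does not depend on $p$. Hence
\begin{equation}
(R_i-1)/b\ \text{ is tame}.
\label{small}
\end{equation}

\emph{Step 3: a recursion over the moments.}
Let $v_j=(\avg\E[Z_i]_j^2)^{1/2}$. For $1\le j<k$, average the identity
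\[
[Z_i]_j^2=[R_i]_j^2-[R_{i-1}]_j^2-2[R_{i-1}]_j[Z_i]_j.
\]
The first two terms telescope and contribute at most $Cb^2/N$. In the last term use \eqref{identity}, \eqref{small}, and the Cauchy--Schwarz inequality. This gives
\begin{equation}
v_j^2\le Cb\Big(N^{-1/2}+\sum_{1\le l<j}v_l\Big).
\label{rec1}
\end{equation}
Next average the expectation of the coefficient of $\theta^k$ in \eqref{identity}. The left side telescopes to $O(b/N)$, so
\begin{equation}
\epsilon\le C\Big(N^{-1/2}+\sum_{1\le l<k}v_l\Big).
\label{rec2}
\end{equation}
Put $\rho=1/(b\sqrt N)\le K^{-1/2}\Omega^{-2^{k-1}}\le1$. Induction in \eqref{rec1} gives $v_j\le Cb\rho^{2^{-j}}$. Then \eqref{rec2} gives
\[
\epsilon\le Cb\rho^{2^{1-k}}\le CK^{-2^{-k}}\epsilon.
\]
The constant $C$ does not depend on $K$, so this is false for large $K$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{converse}]
Cut time into segments of length $n_1=(N+2)\ell\le C/\Lambda_k$. Consider a segment that starts after slot $t$, and condition on a value of $Y^t$ that is possible under both sources. This event is determined by $(\Xi,X^{t+\ell})$, so the demands after slot $t+\ell$ are still i.i.d.\ and independent of that pair.

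Regard the pair as private randomness. The last $(N+1)\ell$ readings of the segment then come from a $(2B,\ell)$-policy, which may depend on $p$. By Lemma~\ref{segment}, the two conditional laws of the segment have overlap at most $1/2$. By \eqref{overlap}, their Bhattacharyya sum $\sum\sqrt{\mu\mu'}$ is at most $\sqrt3/2$. Summing over the segments from last to first gives $\sum\sqrt{\nu_0\nu_1}\le(\sqrt3/2)^{\lfloor n/n_1\rfloor}$.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{elementary}}
The overlap is at most the sum of the two error probabilities of any test. Over any interval, the sum $\eta$ of the readings is within $2B$ of the sum $\xi$ of the demands. Each error event below is contained in a deviation event for independent functions of the demands, to which we apply Hoeffding's inequality.

If $k=1$, compare $\frac1n\sum Y_t$ with the midpoint of the two means. The errors are at most $e^{-cn}$ once $n\ge CB$.

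If $k=2$, let $m$ be the common mean, and suppose that $Q_1$ has the larger variance. Use blocks of length $T=KB^2$. By the central limit theorem, for a large integer constant $K$,
\[
\PP_1(|\xi-mT|>\sqrt T+2B)\ge\PP_0(|\xi-mT|>\sqrt T-2B)+c.
\]
Counting the blocks with $|\eta-mT|>\sqrt T$ gives errors at most $e^{-c\lfloor n/T\rfloor}$.

For any $k$, choose a real $\theta$ at which the moment generating functions differ, say with values $A_1>A_0$. Use blocks of length $T=KB$, with $K$ so large that $A_1^T\ge3e^{4|\theta|B}A_0^T$. Compare the average of $e^{\theta\eta}$ over the blocks with $2e^{2|\theta|B}A_0^T$. An error requires the average of $e^{\theta\xi}$ to deviate from its mean by at least a third of that mean. These variables lie in $[e^{-CB},e^{CB}]$, so the errors are at most $\exp(-\lfloor n/T\rfloor e^{-CB})$. \hfill$\blacksquare$

\subsection{Auxiliary Results}
We use two published theorems. Let $Q$ have full support on $\mathcal X$, mean $m$, and variance $\sigma^2$.

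\emph{Log-concavity \cite{or}.} The convolution power $Q^{*\ell}$ is log-concave for all large $\ell$.

\emph{Coupling of bridges \cite{dw}.} There are constants $a,C>0$, depending on $Q$, with the following property. For $\ell\ge1$ and $x\in\{0,\dots,d\ell\}$, let $(T_t)_{t\le\ell}$ be the random walk with steps $Q$ conditioned on $T_\ell=x$. It can be coupled with a standard Brownian bridge $\mathbb B$ so that
\begin{equation}
\E\exp\Big(a\max_{t\le\ell}\big|T_t-tx/\ell-\sigma\sqrt\ell\,\mathbb B_{t/\ell}\big|\Big)\le C\ell^Ce^{(x-m\ell)^2/\ell}.
\label{bridge}
\end{equation}

We also need three elementary lemmas. The first repairs rare violations of \eqref{battery}.

\begin{lemma}\label{clip}
Suppose that a rule with lookahead $L$ produces $\hat Y^n\in\mathcal X^n$, and that $\hat S_t=\sum_{i\le t}(\hat Y_i-X_i)$ satisfies $\PP(|\hat S_t|>B)\le\rho$ for each $t$. Then some $(B,L)$-policy has
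\[
D(p_{Y^n}\|Q_0^n)\le D(p_{\hat Y^n}\|Q_0^n)+Cn\sqrt\rho.
\]
\end{lemma}
\begin{IEEEproof}
Let $\sum_{i\le t}Y_i$ be the median of $\sum_{i\le t}\hat Y_i$ and $\sum_{i\le t}X_i\pm B$. All three sequences have increments in $\mathcal X$, and so does their median. This defines a $(B,L)$-policy with $\PP(Y_t\ne\hat Y_t)\le2\rho$. Now
\[
D(p_{Y^n}\|Q_0^n)=-\sum_t\E\log Q_0(Y_t)-H(Y^n).
\]
The first term differs from that for $\hat Y^n$ by at most $Cn\rho$. By Fano's inequality, $H(\hat Y^n)-H(Y^n)\le\sum_tH(\hat Y_t|Y_t)\le Cn\sqrt\rho$.
\end{IEEEproof}

The second lemma confines a process to $(-1,1)$. Let $h(z)=1/(1-z^2)$.

\begin{lemma}\label{barrier}
Let $|z|<1$, $h=h(z)$, $s>0$, and $v\ge1$. Suppose that a random variable $\zeta$ satisfies
\[
|\zeta|\le1/(4h),\qquad z\,\E\zeta\le-s^2z^2h^2,\qquad\E\zeta^2\le s^2v.
\]
Then $|z+\zeta|<1$, $h(z+\zeta)\le2h$, and for every $r\ge4$,
\[
\E h(z+\zeta)^{r-3}-h^{r-3}\le s^2(C_rv^r-h^r).
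\]
\end{lemma}
\begin{IEEEproof}
We have $1-|z|\ge1/(2h)$, and $1-y^2\ge1/h-2|\zeta|\ge1/(2h)$ for $y$ between $z$ and $z+\zeta$. The function $h(\cdot)^{r-3}$ has derivative $2(r-3)zh^{r-2}$ at $z$, and second derivative at most $C_rh^{r-1}$ at all such $y$. Since $z^2h^r=h^r-h^{r-1}$, Taylor's formula bounds the expected increment by $s^2(-2h^r+C_rvh^{r-1})$. Young's inequality finishes the proof.
\end{IEEEproof}

The third lemma turns a small relative change of a pmf into a small displacement.

\begin{lemma}\label{quantile}
Let $\pi$ be a log-concave pmf on an interval of integers, with maximum $\pi_*$, and let $M\ge1$ be an integer. If a pmf $\mu$ satisfies $|\mu-\pi|\le\rho\pi$ with $\rho\le\frac12\min\{1,M\pi_*\}$, then the quantile functions of $\mu$ and $\pi$ differ by at most $M$.
\end{lemma}
\begin{IEEEproof}
On the support, $\pi(w)/\pi((-\infty,w])$ is non-increasing and $\pi(w)/\pi([w,\infty))$ is non-decreasing. Comparison with a mode gives
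\[
\pi(w)\ge\pi_*\min\{\pi((-\infty,w]),\pi([w,\infty))\}\qquad(w\in\mathbb Z).
\]
Let $\Pi$ be the distribution function of $\pi$, fix $w$, and put $t=\min\{\Pi(w),1-\Pi(w)\}$. If $(w,w+M]$ has mass less than $t/2$, then each of its points has mass at least $\pi_*t/2$. In either case this interval has mass at least $\rho t$, and the same holds for $(w-M,w]$. Since $|\mu((-\infty,w])-\Pi(w)|\le\rho t$, we obtain $\Pi(w-M)\le\mu((-\infty,w])\le\Pi(w+M)$ for all $w$.
\end{IEEEproof}

\subsection{Estimates for Block Sums}
Let $k\ge3$ and $L\ge B^2$, with $B$ large. From now on $\ell=\lfloor L/2\rfloor$, and $b,\epsilon,\Omega$ are given by \eqref{scales} for this $\ell$. Then
\[
b\le2,\qquad B\le\Omega\le\ell^k,\qquad b^2\Omega^{-2^k}\asymp\ell\Lambda_k.
\]
Let $m$ and $\sigma^2$ be the common mean and variance, and write $x^*=(x-m\ell)/(\sigma\sqrt\ell)$. For a function $g$ on $\mathbb Z$, put $\nabla g(x)=\sqrt\ell\,(g(x-1)-g(x))$. This operator commutes with convolution, and $\sum_x\nabla g(x)=0$ for finitely supported $g$.

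Let $f=Q_1^{*\ell}$ and $f_0=Q_0^{*\ell}$. The moments of $Q_1-Q_0$ of order less than $k$ vanish, so $Q_1-Q_0=\ell^{-k/2}\nabla^kA$ for a finitely supported $A$ that does not depend on $\ell$. Telescoping gives
\[
f-f_0=\epsilon\nabla^kV,\qquad V=A*\frac1\ell\sum_{i=0}^{\ell-1}Q_1^{*i}*Q_0^{*(\ell-1-i)}.
\]
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
\[
\tau=\sqrt{2^{k+2}\log\Omega},\qquad\bar V(x)=\chi(x^*/\tau)V(x),\qquad\delta=2^{-k-12},\qquad\ell'=\lfloor\delta\ell\rfloor.
\]
Note that $\tau=O(\sqrt{\log\ell})$. Factor $f=q*q'$, where $q$ is $Q_1^{*(\ell-\ell')}$ shifted right by $\lfloor m\ell'\rfloor$, and $q'$ is $Q_1^{*\ell'}$ shifted left by the same amount. Thus $q$ has almost the same mean as $f$, but lighter tails.

\begin{lemma}\label{estimates}
For large $B$ the following hold.
\begin{enumerate}
\item $|\nabla^jq|\le Cf$ on $\mathbb Z$ for $0\le j\le k$.
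\item $|\nabla\bar V*q'|+\sum_{j=1}^k|\nabla^j\bar V|\le\gamma f$ for a function $\gamma$ with $0\le\gamma\le C\Omega^{1/4}$ and $\sum f\gamma^2\le C$.
\item If $\nu=f+w\nabla q-g\epsilon\nabla^k\bar V$ is a pmf with $w\in\mathbb R$, $g\in\{0,1\}$, and $\nu\le2f$, then
\[
D(\nu\|f_0)\le C\big(w^2+(1-g)\epsilon^2+\epsilon^2\Omega^{-2^k}\big).
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\psi_p(\theta)=\log\E_{Q_p}e^{\theta(X-m)}$, with $\theta$ in a fixed compact interval. The exponentially tilted pmfs have full support, so their characteristic functions have modulus at most $e^{-c\omega^2}$ for $|\omega|\le\pi$. Let $\pi=Q_0^{*n_0}*Q_1^{*n_1}$ with $\delta\ell/2\le n_0+n_1\le\ell$. Fourier inversion along $\theta+i\omega$, where $\nabla$ has the multiplier $\sqrt\ell(e^{\theta+i\omega}-1)$, gives for all $x$ and $0\le j\le k$
\begin{equation}
|\nabla^j\pi(x)|\le C\ell^{-1/2}(1+\sqrt\ell|\theta|)^j\,e^{n_0\psi_0(\theta)+n_1\psi_1(\theta)-\theta(x-(n_0+n_1)m)}.
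\label{upper}
\end{equation}
If $x/\ell$ lies in a fixed compact subinterval of $(0,d)$, the solution $\theta_x$ of $\ell\psi_1'(\theta_x)=x-m\ell$ is bounded. The local limit theorem \cite[Chapter VII]{petrov} for the tilted pmf holds uniformly over bounded tilts, by the same bound on characteristic functions. It gives
\begin{equation}
f(x)\asymp\ell^{-1/2}e^{\ell\psi_1(\theta_x)-\theta_x(x-m\ell)},
\label{lower}
\end{equation}
and likewise for $f_0$. The left sides in Parts 1 and 2 are supported in such a range of $x$.

Since $\psi_p(\theta)=\sigma^2\theta^2/2+O(|\theta|^3)$, for $|x^*|\le\log\ell$ we have $\sigma\sqrt\ell\,\theta_x=x^*+O(|x^*|^2/\sqrt\ell)$. In this window, \eqref{upper} and \eqref{lower} give
\begin{equation}
f(x)\asymp f_0(x)\asymp\ell^{-1/2}e^{-|x^*|^2/2},\qquad|\nabla^jV(x)|+|\nabla^j\bar V(x)|\le C(1+|x^*|)^jf(x).
\label{window}
\end{equation}
For $\bar V$ we used the product rule for differences. Also, $\nabla^j\bar V$ vanishes for $|x^*|>3\tau$, and $\nabla^k(V-\bar V)$ vanishes for $|x^*|\le\tau-1$.

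\emph{Part 1.} By \eqref{upper} and \eqref{lower},
\[
|\nabla^jq(x)|/f(x)\le C(1+\sqrt\ell|\theta_x|)^je^{-\ell'\psi_1(\theta_x)}.
\]
This is bounded, because $\psi_1(\theta)\ge c\theta^2$ on compact intervals.

\emph{Part 2.} The terms $\nabla^j\bar V$ are covered by \eqref{window}. For the remaining term put $t=\sigma\sqrt\ell\,\theta_x$. Apply \eqref{upper} to $q'$ with $\theta=\theta_x$, and divide by \eqref{lower}:
\[
\frac{|\nabla\bar V*q'(x)|}{f(x)}\le Ce^{-(1-\delta)\ell\psi_1(\theta_x)}\sum_{|y^*|\le3\tau}(1+|y^*|)f(y)e^{ty^*}.
\]
Suppose that $|t|\le16\tau$. Then the sum is at most $C(1+|t|)e^{t^2/2}$ and $\ell\psi_1(\theta_x)=t^2/2+O(1)$. The ratio is thus at most
\[
C(1+|t|)e^{\delta t^2/2}\le C\tau\Omega^{1/8}\le C\Omega^{1/4}.
\]
Here $t^2=|x^*|^2+O(1)$, so by \eqref{window} the square of the ratio has bounded sum against $f$.

Suppose that $|t|>16\tau$. Then the sum is at most $Ce^{3\tau|t|}$. Convexity of $\psi_1$ and its values at $t=\pm16\tau$ give $\ell\psi_1(\theta_x)\ge7\tau|t|$. The ratio is therefore bounded.

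\emph{Part 3.} Write $D(\nu\|f_0)=\sum(\nu\log(\nu/f_0)-\nu+f_0)$. For $|x^*|\le\log\ell$, bound each term by $(\nu-f_0)^2/f_0$, where
\[
\nu-f_0=w\nabla q+\epsilon\nabla^k(V-g\bar V).
\]
By Part 1 and \eqref{window}, these terms sum to at most $C(w^2+(1-g)\epsilon^2+\epsilon^2e^{-\tau^2/4})$, and $e^{-\tau^2/4}=\Omega^{-2^k}$. Every other term is at most $C\ell f+f_0$. By Hoeffding's inequality those terms sum to at most $C\ell e^{-c\log^2\ell}\le C\epsilon^2\Omega^{-2^k}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{achieve}}
Steps 1--5 treat $k\ge3$ and $B^2\le L\le e^{c_0B}$, in the notation of the previous subsection. Step 6 treats the remaining cases.

Cut time into blocks of length $\ell$. Now let $\xi_i$ and $\eta_i$ be the unnormalized sums of the demands and of the proposed readings in block $i$. When block $i$ begins, the unit knows the demands in blocks $i$ and $i+1$. Put
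\[
W_i=\sum_{l\le i+1}\xi_l-\sum_{l\le i}\eta_l.
\]
Choosing $\eta_i$ amounts to replacing the pair $(W_{i-1},\xi_{i+1})$ by a pair $(\eta_i,W_i)$ with the same sum. The battery level at the end of block $i$ is $\eta_i-W_{i-1}$.

\emph{Step 1: a family of posteriors.}
Let $\beta=c_2b$, where $c_2$ is a small constant fixed in Step 3. We take $B$ large after $c_2$ has been fixed. For $z\in(-1,1)^{k-1}$, define
\[
F_z=f+\beta\sum_{j=1}^{k-1}z_j\nabla^jq,\qquad\Gamma_z=\nabla\bar V*q'+\beta\sum_{j=1}^{k-1}z_j\nabla^{j+1}\bar V.
\]
Since $f=q*q'$,
\begin{equation}
\Gamma_z*\nabla^{k-1}q=\nabla^k\bar V*F_z.
\label{exchange}
\end{equation}
By Lemma~\ref{estimates}, $|\Gamma_z|\le\gamma f$ and $|F_z-f|\le C\beta f$, with $C$ independent of $c_2$. For small $c_2$, $F_z$ is thus a pmf with the same support as $f$. It will be the law of $W_i$ given $\eta_1,\dots,\eta_i$.

Write $h_j=h(z_j)$. For $1\le j\le k$, let $g_j=1$ if $h_l\le\Omega^{1/4}$ for all $l<j$, and $g_j=0$ otherwise. Thus $1=g_1\ge\dots\ge g_k$. Define
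\[
s_j=\Omega^{-2^{k-1-j}}\quad(0\le j<k),\qquad a_j=g_js_j^2z_jh_j^2\quad(1\le j<k),
\]
so that $s_{j-1}=s_j^2$. With $\otimes$ denoting the product of functions of two separate coordinates, define on $\mathbb Z^2$
\begin{equation}
\begin{aligned}
J_z={}&f\otimes F_z+\beta a_1\big(\nabla q\otimes F_z-F_z\otimes\nabla q\big)\\
&+\beta\sum_{j=2}^{k-1}a_j\big(\nabla q\otimes\nabla^{j-1}q-q\otimes\nabla^jq\big)
+g_k\epsilon\big(\Gamma_z\otimes\nabla^{k-1}q-\nabla^k\bar V\otimes F_z\big).
\end{aligned}
\label{joint}
\end{equation}
Each bracket vanishes when $\otimes$ is replaced by convolution; for the last one this is \eqref{exchange}. Hence \emph{the sum of the two coordinates has the same law under $J_z$ as under $F_z\otimes f$.}

Collecting terms according to their second factor gives
\begin{equation}
J_z(y,w)=\nu_z(y)F_{z'}(w),\qquad z_j'=z_j+\frac{-a_j\omega_j(y)+n_j(y)}{\nu_z(y)}.
\label{update}
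\end{equation}
Here $\omega_1=F_z$, $\omega_j=q$ for $j\ge2$, and
\[
\nu_z=f+\beta a_1\nabla q-g_k\epsilon\nabla^k\bar V,\qquad n_j=a_{j+1}\nabla q\quad(j\le k-2),\qquad n_{k-1}=\frac{g_k\Gamma_z}{c_2\Omega}.
\]
Each $\omega_j$ is a pmf bounded by $Cf$. Each $n_j$ sums to $0$, and $\nu_z$ sums to $1$.

\emph{Step 2: the state stays admissible.}
Call $z$ admissible if $h_j\le2\Omega^{1/4}$ for all $j$. Then $|a_j|\le4\Omega^{-3/2}$. For large $B$, Lemma~\ref{estimates} gives
\begin{equation}
|\nu_z-f|\le Cb\,\Omega^{-3/4}f\le\beta f,\qquad|z_j'-z_j|\le C\Omega^{-3/4}\le\frac1{4h_j}.
\label{step}
\end{equation}
If $h_j\le\Omega^{1/4}$, one step at most doubles $h_j$, as in Lemma~\ref{barrier}. If $h_j>\Omega^{1/4}$, then $g_{j+1}=0$ and so $n_j=0$. In that case
\[
z_j'=z_j\big(1-g_js_j^2h_j^2\,\omega_j(y)/\nu_z(y)\big),
\]
and the factor in parentheses lies in $[0,1]$. Hence $z'$ is admissible for every $y$ in the support of $f$. In particular, $\nu_z$ and $J_z$ are pmfs.

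\emph{Step 3: choosing the block sums.}
Both $F_z\otimes f$ and $J_z$ lie within a factor $1\pm C\beta$ of $f\otimes f$, with $C$ independent of $c_2$. Fix a possible value $x$ of the sum of the coordinates. Let $\pi(y)\propto f(y)f(x-y)$ be the conditional law of the first coordinate under $f\otimes f$. It is log-concave by \cite{or}.

Given their total, $2\ell$ i.i.d.\ demands are exchangeable with a constant sum, so their covariances are non-positive. Thus $\pi$ has variance at most $d^2\ell$, and Chebyshev's inequality gives $\pi_*\ge c/\sqrt\ell$. With $M=\lfloor B/4\rfloor$ we obtain $\min\{1,M\pi_*\}\ge cb$. Fix $c_2$ so small that Lemma~\ref{quantile} applies to the conditional laws under both $F_z\otimes f$ and $J_z$. Their quantile functions then differ by at most $2M\le B/2$.

The quantile coupling for each value of the sum defines a Markov kernel from $F_z\otimes f$ to $J_z$. This kernel preserves the sum and moves the first coordinate by at most $B/2$.

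The policy starts with $z=0$ and $W_0=\xi_1$, whose law is $F_0=f$. In block $i$ it applies the kernel to $(W_{i-1},\xi_{i+1})$ to obtain $(\eta_i,W_i)$, and updates $z$ by \eqref{update} with $y=\eta_i$. All the pmfs involved have full support on $\{0,\dots,d\ell\}$, so this is defined for every input. The state $z$ is a function of the past $\eta$'s, and $\xi_{i+1}$ is independent of $(W_{i-1},\eta_1,\dots,\eta_{i-1})$. Induction with \eqref{update} shows that, given $\eta_1,\dots,\eta_{i-1}$, the variable $W_{i-1}$ has law $F_z$ and $\eta_i$ has law $\nu_z$. At the end of every block the battery level lies in $[-B/2,B/2]$.

\emph{Step 4: divergence of the block sums.}
Given the state, \eqref{update} yields $\E(z_j'-z_j)=-a_j$. If $g_j=0$, then $z_j$ does not move. If $g_j=1$, we have
\[
a_j^2\le Cs_j^2,\qquad a_{j+1}^2\le g_{j+1}s_j^2h_{j+1}^4\quad(j\le k-2),\qquad\sum n_{k-1}^2/\nu_z\le Cs_{k-1}^2,
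\]
the last by Part 2 of Lemma~\ref{estimates}. With the convention $h_k=1$, it follows that
\[
\E(z_j'-z_j)^2\le Cs_j^2(1+g_{j+1}h_{j+1}^4).
\]
Apply Lemma~\ref{barrier} and sum over the first $N$ blocks. Since $h_j$ starts at its minimum value $1$, we get for every $r\ge4$
\[
\sum_{i\le N}\E[g_jh_j^r]\le C_r\sum_{i\le N}\E[1+g_{j+1}h_{j+1}^{4r}],
\]
where the state in term $i$ is the one at the start of block $i$. Downward induction from $j=k-1$ gives
\begin{equation}
\sum_{i\le N}\E[g_jh_j^r]\le C_rN\qquad(1\le j<k,\ r\ge4).
\label{moments}
\end{equation}
If $g_k=0$, the least $j$ with $h_j>\Omega^{1/4}$ has $g_j=1$. Taking $r=2^{k+2}$ therefore gives $1-g_k\le\Omega^{-2^k}\sum_{j<k}g_jh_j^r$. Also $a_1^2\le\Omega^{-2^k}h_1^4$, $g_1=1$, and $\epsilon\le b$. The chain rule, Part 3 of Lemma~\ref{estimates}, and \eqref{moments} now yield
\begin{equation}
D(p_{\eta^N}\|f_0^N)=\sum_{i\le N}\E D(\nu_z\|f_0)\le CNb^2\Omega^{-2^k}.
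\label{blockkl}
\end{equation}

\emph{Step 5: filling the blocks.}
The $\eta$'s depend on the demands only through the $\xi$'s. Given all these sums, the demand blocks are therefore independent $Q_1$-bridges. In block $i$, use \eqref{bridge} to couple both the $Q_1$-bridge with sum $\xi_i$ and the $Q_0$-bridge with sum $\eta_i$ to the same Brownian bridge. Draw the proposed readings $\hat Y$ in this block from the resulting conditional law given the demand block, with fresh randomness. This uses lookahead at most $2\ell\le L$.

Given the $\eta$'s, the proposed blocks are independent $Q_0$-bridges, exactly as under the i.i.d.\ law $Q_0$. So the divergence of $\hat Y^{N\ell}$ from $Q_0^{N\ell}$ equals \eqref{blockkl}. With $N=\lceil n/\ell\rceil$ and $\Omega\ge B$, we get
\[
D(p_{\hat Y^n}\|Q_0^n)\le Cn\Lambda_k+CB^{-8}.
\]
By Hoeffding's inequality and $\nu_z\le2f$, both $(\xi_i-m\ell)^2/\ell$ and $(\eta_i-m\ell)^2/\ell$ are at most $aB/8$, except with probability $Ce^{-cB}$. In that case \eqref{bridge} shows that both coupling errors are at most $B/4$, except with probability $C\ell^Ce^{-aB/8}$. The sources have the same variance, so the Brownian terms cancel in $\hat S_t$. Thus $\hat S_t$ stays within $B/2$ of the linear interpolation of its values at the two ends of the block. By Step 3,
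\[
\PP(|\hat S_t|>B)\le C\ell^Ce^{-cB}\qquad\text{for all }t.
\]
If $c_0$ is small and $L\le e^{c_0B}$, this is at most $C\Lambda_k^2$. Lemma~\ref{clip} gives \eqref{klbound}.

\emph{Step 6: the remaining cases.}
For $k=1$, take $Y_t=X_t$.

For $k=2$, let $m$ be the common mean and $\sigma_0^2$ the variance of $Q_0$. Put $s=1/B$, $z=S_{t-1}/B$, and $h=h(z)$. If $h\le B^{1/4}$, draw $Y_t$, independently of $X_t$, from the pmf
\[
Q_0(y)\big(1-szh^2(y-m)/\sigma_0^2\big).
\]
Otherwise output $X_t-\operatorname{sgn}z$ if this lies in $\mathcal X$, and $X_t$ if it does not. For large $B$, $h$ never exceeds $2B^{1/4}$, so \eqref{battery} holds. Lemma~\ref{barrier} applies in both cases with $v=d^2$, and gives $\sum_{t\le n}\E h^8\le Cn$. In both cases, the law of $Y_t$ given all past demands and readings has divergence at most $Cs^2h^8$ from $Q_0$. The chain rule and convexity give $D(\nu_1\|Q_0^n)\le Cn/B^2$.

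Finally let $k\ge3$ and $L<B^2$. Put $B'=\lfloor B/\sqrt{K\log B}\rfloor$ and $L'=B'^2$. Propose $L'$ independent samples of $Q_0$, followed by the readings of the $(B',L')$-policy constructed above, delayed by $L'$ slots. This rule needs no lookahead. Its divergence is at most $Cn\Lambda_k(B',L')+CB'^{-8}$. Its battery level is that of the $(B',L')$-policy at an earlier time, plus two sums of at most $L'$ independent, bounded, centered variables. Hoeffding's inequality gives $\PP(|\hat S_t|>B)\le4B^{-cK}$. For a large constant $K$, Lemma~\ref{clip} completes the proof, since $\Lambda_k(B',L')\le(\log B)^C\Lambda_k(B,L)$. \hfill$\blacksquare$

\end{document}
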